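# On the Structure of Optimal Rankings under Rank 2 Preference Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding the ranking with the fewest expected upsets under the rank 2 pairwise preference model, an extension of the Bradley-Terry-Luce model that allows cycles. Two surrogates of this problem are known to be solvable in polynomial time: the minimum feedback arc set of the associated tournament, and the maximum likelihood ranking under the logit link. We show that the problem itself is NP-hard, for the logit link, the probit link and every other link.

We then identify a large tractable regime. Towards this, we introduce the *distortion* of a preference matrix, which measures how far its winning margins are from having rank 2. Our main structural result is that if the distortion is below the plastic number $\rho=1.3247\ldots$, then the embeddings of the items turn through less than three half-turns along every optimal ranking. The constant $\rho$ is best possible. This gives an algorithm, `CutRank`, that finds an optimal ranking with $n$ minimum cut computations. It is exact for rank 2 logit models with probabilities in $[0.12,0.88]$, for probit models with probabilities in $[0.085,0.915]$, and for local-global models built from such blocks. For every fixed distortion bound above 4, the problem is NP-hard.

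## 1 Introduction

An upset is a comparison in which the lower ranked item wins. Given the probability $P_{ij}$ that item $i$ beats item $j$, the ranking that best predicts future comparisons is the one with the fewest expected upsets. Under the Bradley-Terry-Luce (BTL) and Thurstone models it is found by sorting scores. These models cannot express cyclic preferences.

The rank 2 model can. Each item has an embedding $\mathbf h_i\in\mathbb R^2$, and $\phi(P_{ij})=\det(\mathbf h_i,\mathbf h_j)$ for a link function $\phi$. Veerathu and Rajkumar [13] solved the minimum feedback arc set problem on the tournaments of this model. They showed that a *sweep*, which lists the items in counterclockwise order from some starting item, is optimal.

The tournament, however, records only who is favoured. It charges the same for ranking against a probability of $0.51$ as against one of $0.99$. We therefore ask: *what do the rankings with the fewest expected upsets look like under the rank 2 model, and can they be computed?*

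**Our Contributions.** Our first contribution is structural. Under the logit and probit links, every sweep can be suboptimal even when all probabilities are arbitrarily close to $1/2$. One extra half-turn repairs this: optimal rankings turn through less than $3\pi$ whenever the distortion is below the real root $\rho$ of $x^3=x+1$. The statement is false for every larger constant.

Our second contribution is the algorithm `CutRank`, which is exact below distortion $\rho$ and does not need the embeddings. The earlier weighted result [7] covers distortion 1, a family with fewer than $2n$ parameters. Our class is an open subset of the $\binom n2$-dimensional space of preference matrices.

Our third contribution is to show that some restriction is necessary unless P = NP. Minimizing expected upsets is NP-hard at rank 2 for every link. It is also NP-hard for every distortion bound above 4. All proofs are in the Appendix.

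## 2 Related Work

Low rank preference models were studied in [10]. Their rank 2 tournaments were ranked optimally in [13] and identified with the locally transitive tournaments in [11]. The closest work to ours is that of Liu, Chen and Yan [7], who compute the exact maximum likelihood ranking under the rank 2 logit model. That objective weights an arc by its log-odds, so its weight matrix has rank exactly 2. Expected upsets weight an arc by its margin, a nonlinear function of the log-odds. Kubo, Makino and Sakamoto [6] prove that counterclockwise orders are optimal for composing increasing linear functions. As they do, we lift angles along an optimal order and rearrange intervals. In their setting the total angle is at most $2\pi$.

Feedback arc set is NP-hard on general tournaments [1, 2], and rank aggregation is NP-hard for three voters [8, 9]. Our reductions start from vertex cover [4] and use the standard device of blowing up vertices, as in [1, 2]. The expected number of upsets has a polynomial time approximation scheme for arbitrary preference matrices [5], so our concern is exact optimization. Exact algorithms for arbitrary weights are known on Möbius-free tournaments [3], including one based on network flows [12]. Those results restrict the tournament, whereas we allow every rank 2 tournament and restrict the weights.

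## 3 Preliminaries

A preference matrix $\mathbf P\in(0,1)^{n\times n}$ satisfies $P_{ij}+P_{ji}=1$ and $P_{ij}\ne 1/2$ for $i\neq j$. Its *margins* are $W_{ij}=P_{ij}-P_{ji}$. Its tournament has an arc $i\to j$ of weight $W_{ij}$ whenever $W_{ij}>0$. An arc $i\to j$ is *backward* in a ranking $\sigma$ if $j$ precedes $i$, and *forward* otherwise. The *cost* of $\sigma$ is the total weight of its backward arcs. If every pair is compared once, the expected number of upsets is

$$\sum_{i\text{ precedes }j}P_{ji}=\sum_{i<j}\min(P_{ij},P_{ji})+\mathrm{cost}(\sigma).$$

We call $\sigma$ *optimal* if it minimizes this quantity.

A *link* is an increasing bijection $\phi:(0,1)\to\mathbb R$ with $\phi(1-x)=-\phi(x)$. Put $g=2\phi^{-1}-1$. The logit link gives $g(x)=\tanh(x/2)$ and the probit link gives $g(x)=2\Phi(x)-1$. We write $[\mathbf u,\mathbf v]=u_1v_2-u_2v_1$ and $x^+=\max(x,0)$.

The matrix $\mathbf P$ follows the *rank 2 model* if $W_{ij}=g([\mathbf h_i,\mathbf h_j])$ for some $\mathbf h_i\in\mathbb R^2$. In the *local-global model* of [13], the items form ordered blocks, each block follows the rank 2 model, and all arcs between blocks go from the earlier block to the later one.

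## 4 Distortion and Turning

**Definition 1.** *A preference matrix has distortion at most $\kappa$ if there are embeddings $\mathbf h_i\in\mathbb R^2$ such that $W_{ij}=c_{ij}[\mathbf h_i,\mathbf h_j]$ with $1\le c_{ij}\le\kappa$ for all $i\ne j$.*

Scaling all margins by a common positive factor does not change the distortion.

In an optimal ranking each item beats the next one, since otherwise swapping them would lower the cost. The embeddings therefore rotate counterclockwise as we read down the ranking.

**Definition 2.** *Consider a ranking in which each item beats the next. Choose polar angles $\theta_1<\dots<\theta_n$ for the successive embeddings with $\theta_{k+1}-\theta_k<\pi$. The turning of the ranking is $\theta_n-\theta_1$.*

No two embeddings are parallel, so the turning is never a positive multiple of $\pi$. The sweeps are the rankings with turning below $2\pi$. They are not enough.

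**Proposition 1.** *Suppose that $0<g'(0)<\infty$ and that $g$ is not linear on any neighbourhood of $0$, as holds for the logit and probit links. For every $\epsilon>0$ there is a rank 2 model with all $|P_{ij}-1/2|<\epsilon$ in which no sweep is optimal.*

## 5 Optimal Rankings under Low Distortion

Let $\rho=1.3247\ldots$ be the real root of $x^3=x+1$.

**Theorem 2. (Three Half-Turns)** *If $\mathbf P$ has distortion at most $\kappa<\rho$, then every optimal ranking has turning less than $3\pi$.*

**Remark.** The conclusion can be read without the embeddings. Take any item and list its arcs to the items ranked below it, in order. The list is a run of wins, a run of losses and a run of wins, where runs may be empty. In a sweep the third run is absent.

**Theorem 3. (Sharpness)** *For every $\kappa>\rho$ there is a preference matrix on six items, with distortion at most $\kappa$, whose unique optimal ranking has turning greater than $3\pi$.*

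### 5.1 Polynomial Time Algorithm

Suppose we know the top item $s$. By Theorem 2, it only remains to decide which of the items that $s$ beats belong to its first run of wins. This is a minimum cut problem.

**Algorithm 1** `CutRank`

1. Split the tournament into strong components, in topological order.
2. Within each component, do the following for each item $s$.
   - Let $O$ be the set of items that $s$ beats and $I$ the set of items that beat $s$.
   - Build a network on $O$ with an added source and sink. For $i,k\in O$, give the arc from the source to $i$ capacity $\sum_{j\in I}W_{ij}^+$, the arc from $i$ to the sink capacity $\sum_{j\in I}W_{ji}^+$, and the arc from $i$ to $k$ capacity $W_{ki}^+$.
   - Let $S\subseteq O$ be the source side of a minimum cut. Form the candidate $[s,\,S,\,I,\,O\setminus S]$, sorting each of the three sets topologically.
3. Output the concatenation of the cheapest candidates of the components.

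**Theorem 4.** *If every strong component of $\mathbf P$ has distortion less than $\rho$, then `CutRank` outputs an optimal ranking. It uses $n$ minimum cut computations and $O(n^4)$ arithmetic operations.*

### 5.2 Application to Ranking from Pairwise Comparisons

**Corollary 1.** *`CutRank` is exact for the rank 2 and local-global models under the logit link if all probabilities within blocks lie in $[0.12,0.88]$, and under the probit link if they lie in $[0.085,0.915]$.*

The hypothesis of Theorem 4 also survives sampling noise, which an exact rank condition does not.

**Corollary 2.** *Let $\mathbf P$ have distortion at most $\kappa<\rho$, and let $\Delta=\min_{i\ne j}|W_{ij}|$. Compare each pair independently $K\ge 18\log(n^2/\delta)/((\rho-\kappa)\Delta)^2$ times. With probability at least $1-\delta$, `CutRank` applied to the empirical margins returns a ranking with the fewest upsets in the data.*

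## 6 Hardness at Rank 2

**Theorem 5.** *Under the logit or probit link, given rational embeddings $\mathbf h_1,\dots,\mathbf h_n\in\mathbb R^2$, it is NP-hard to find a ranking whose expected number of upsets is within $1/2$ of the minimum. The same holds for every link when the input is a rank 2 preference matrix specified to accuracy $n^{-3}$ in each entry.*

The reduction uses the lengths of the embeddings, which the tournament ignores. When the lengths differ greatly, each comparison is either nearly certain or nearly a coin toss. We use this to force optimal rankings to turn polynomially many times, and we store one binary choice in every second turn.

Extreme probabilities are not the only source of hardness.

**Theorem 6.** *For every fixed $\kappa>4$ and $\epsilon>0$, finding an optimal ranking is NP-hard for preference matrices with distortion at most $\kappa$ and all $|P_{ij}-1/2|<\epsilon$.*

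## 7 Conclusion

Under the rank 2 model, minimizing expected upsets is NP-hard although ranking the tournament is easy. For moderate probabilities, optimal rankings exceed a sweep by less than one half-turn and can be found by minimum cuts. The constant $\rho$ is sharp for this structure, but we do not claim that it is the threshold of tractability. The complexity for distortion between $\rho$ and $4$ remains open, as does the largest tractable range of probabilities for the logit link.

## A Appendix

**Perturbation.** Several constructions use parallel vectors, which give zero margins. These are removed at the end by replacing $\mathbf h_j$ with $\mathbf h_j+\gamma(1,j)$. Each determinant is a nonzero polynomial in $\gamma$, so all are nonzero for small $\gamma>0$. Costs change arbitrarily little, so suboptimal rankings stay suboptimal. In the reductions, a $\gamma$ of polynomial bit size suffices.

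**Lemma 7.** *Let $\sigma$ rank the vertices of a weighted digraph. Suppose a fractional packing of directed cycles, each containing exactly one backward arc of $\sigma$, uses the full weight of every backward arc and leaves at least $s>0$ of the weight of every forward arc unused. Then $\sigma$ is optimal, and any ranking that reverses a forward arc of $\sigma$ costs at least $\mathrm{cost}(\sigma)+s$.*

*Proof.* The packing has total value $\mathrm{cost}(\sigma)$. Any ranking has a backward arc on each cycle. It therefore pays at least this value, plus the unused weight of its backward arcs. □

From now on we write $\bar x=1-x$.

**Lemma 8.** *Let $\Gamma\subset[0,1]^3$ be a finite chain in the coordinatewise order. For $y\in[y_0,y_1]\subseteq[0,1]$, let $T_y(p,q,r)$ be continuous in $y$, affine in $p$, affine in $r$, and affine in $q$ on each of $[0,y]$ and $[y,1]$. Suppose that:*

1. *$T_y(p,y,r)\ge0$ for $p,r\in\{0,1\}$;*
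2. *$T_y\geq0$ at the corners of the cube, except that $T_y(1,0,1)=-\delta_y\le0$ and $T_y(0,1,0)=-\delta'_y\le0$;*
3. *$\delta_{y_0}=\delta'_{y_1}=0$, and $T_y(1,0,0)\,T_y(0,1,1)\ge\delta_y\delta'_y$ for all $y$.*

*Then $T_y\ge0$ on $\Gamma$ for some $y$.*

*Proof.* By (1), $T_y\ge 0$ whenever $q=y$. Call $y$ *left-bad* if $T_y<0$ at a point of $\Gamma$ with $q<y$, and *right-bad* if this happens at a point with $q>y$. Both sets are open in $[y_0,y_1]$. By (2) and (3), $y_0$ is not left-bad and $y_1$ is not right-bad. As the interval is connected, it suffices to show that no $y$ is both.

Let $(p,q,r)$ be a left witness and $(p',q',r')$ a right witness. Then $q<q'$, so $r\le r'$. Affinity in $q$ gives $T_y(p,0,r)<0$. Since $T_y(0,0,r)\ge0$, we get $T_y(1,0,r)<0$, that is,

$$\bar r\,T_y(1,0,0)<r\delta_y .$$

In the same way $T_y(0,1,r')<0$, and hence

$$r\,T_y(0,1,1)\le r'\,T_y(0,1,1)<(1-r')\delta'_y\le\bar r\delta'_y .$$

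Multiplying the two inequalities contradicts (3). □

### Proof of Proposition 1

Choose $d>0$ with $g(2d)<\epsilon$. The ratio $g(2s)/g(s)$ is not constant on $(0,d)$. Otherwise it would equal its limit $2$, and then $g(x)=2^kg(x/2^k)\to g'(0)x$ for all small $x$. So there are $s,s'\in(0,d)$ and arbitrarily large integers $N_B,N_C$ with

$$g(2s)/g(s)>N_C/N_B>g(2s')/g(s').$$

Take $N_B$ items $B=(d,0)$, $N_C$ items $C=(0,1)$, and two items $f=-s(1,2/d)$ and $z=-s'(1,2/d)$. Rank them as $f$, the $B$'s, the $C$'s, $z$. The forward arcs $f\to B$, $B\to C$, $C\to z$ have weights $g(2s)$, $g(d)$, $g(s')$. The backward arcs $C\to f$ and $z\to B$ have weights $g(s)$ and $g(2s')$.

Give each triangle $fBC$ the value $g(s)/N_B$ and each triangle $BCz$ the value $g(2s')/N_C$. For large $N_B,N_C$, Lemma 7 applies, so every optimal ranking has the form above. Rotate $z$ slightly counterclockwise and perturb. The counterclockwise cyclic order is now $f,z,B,C$, so no optimal ranking is a sweep. □

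### Proof of Theorem 2

Put $m=1/\rho=0.7548\ldots$. We use the identities

$$m^2+m^3=1,\qquad m+m^2=\rho,\qquad 1+m=\rho^2,\qquad \rho^2-\rho=m^3.$$

Let $\sigma$ be optimal, and reorder an interval of $\sigma$. Among the pairs whose order changes, let $\mathrm{Fwd}$ and $\mathrm{Bwd}$ be the sums of $|[\mathbf h_i,\mathbf h_j]|$ over those that were forward and backward in $\sigma$. Call $\mathrm{Bwd}-\rho\,\mathrm{Fwd}$ the *gain*. Optimality gives $\mathrm{Bwd}\le\kappa\,\mathrm{Fwd}$. Hence **every nontrivial reordering has negative gain.**

Suppose the turning exceeds $3\pi$. Pass to a minimal interval with this property, and number its items $1,\dots,n$. Then

$$\theta_1<\theta_n-3\pi<\theta_2,\qquad \theta_{n-1}<\theta_1+3\pi .$$

**Step 1: a reference direction.** Define

$$H(\psi)=\sum_{j:\ \psi<\theta_j<\psi+\pi}\|\mathbf h_j\|\sin(\theta_j-\psi),\qquad a(\psi)=\frac{H(\psi)}{H(\psi+\pi)},\qquad b(\psi)=\frac{H(\psi+2\pi)}{H(\psi+\pi)} .$$

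Consecutive angles differ by less than $\pi$. So $a$ and $b$ are positive, continuous and piecewise smooth on $J=[\theta_1,\theta_n-3\pi]$.

Moving item $1$ past all items of angle below $\theta_1+2\pi$ has gain $\|\mathbf h_1\|\,(H(\theta_1+\pi)-\rho H(\theta_1))$. Thus $a(\theta_1)>m$. Symmetrically, $b(\theta_n-3\pi)>m$.

We can now choose $\psi$ in the interior of $J$, not congruent modulo $\pi$ to any $\theta_j$, such that

$$a(\psi)>m,\quad\text{and either } b(\psi)\ge m\text{ or }a'(\psi)<0. \tag{1}$$

Indeed, if $a>m$ throughout $J$, take $\psi$ near the right end. Otherwise $a'$ is negative on some subinterval before $a$ first reaches $m$.

**Step 2: coordinates.** Rotate so that $\psi=0$, and write $a=a(0)$, $b=b(0)$. Items $2,\dots,n-1$ form three nonempty consecutive intervals $S_1,S_2,S_3$, with angles in $(0,\pi)$, $(\pi,2\pi)$, $(2\pi,3\pi)$. Item $n$ has angle in $(3\pi,4\pi)$.

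Write $\mathbf h_j=\pm\mu_j(-x_j,1)$, with *mass* $\mu_j>0$ and *slope* $x_j=-\cot\theta_j$. The sign is $+$ on $S_1\cup S_3$ and $-$ on $S_2\cup\{n\}$. Slopes increase along each $S_k$. For equal signs $[\mathbf h_i,\mathbf h_j]=\mu_i\mu_j(x_j-x_i)$, and for opposite signs it is the negative of this.

After scaling all vectors, the total masses of $S_1,S_2,S_3$ are $a,1,b$. Let $p(t),q(t),r(t)$ be the fractions of these masses with slope at most $t$. The triples $(p(t),q(t),r(t))$ form a finite chain $\Gamma$. We compute gains with the identity

$$\sum_{i\in I,\,j\in I'}\mu_i\mu_j(x_j-x_i)^+=\int \mu\{i\in I:x_i\le t\}\;\mu\{j\in I':x_j>t\}\,dt .$$

**Step 3: three inequalities.**

*The derivative.* Near $0$ we have $H(\psi)=\sum_{S_1}\mu_j(\cos\psi+x_j\sin\psi)$, and $H(\psi+\pi)$ is the same sum over $S_2$. So $a'(0)/a$ is the mean slope of $S_1$ minus the mean slope of $S_2$. By (1),

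$$\int(q-p)\,dt<0\qquad\text{if } b<m. \tag{2}$$

*Moving the last item.* Move item $n$ ahead of all items of angle above $\theta_n-2\pi$. It passes $S_3$ and the items of $S_2$ with slope above $x_n$. Dividing the gain by $\mu_n$ gives

$$\int Z\,dt<0,\qquad Z=\begin{cases}\bar q-\rho b\bar r,& t>x_n,\\ br,& t<x_n.\end{cases} \tag{3}$$

Since $\theta_2>\theta_n-3\pi$, we also have $p(t)=0$ for $t<x_n$.

*Merging $S_1$ and $S_3$.* Fix $y\in[0,1]$. Split $S_2$ into an initial part $S_2^-$ of mass $y$ and a final part $S_2^+$. If an item straddles the split, assign it at random so that the expected mass of $S_2^-$ is $y$. Replace $S_1,S_2,S_3$ by

$$S_2^+,\quad S_1\cup S_3\text{ sorted by slope},\quad S_2^- .$$

This reordering is nontrivial. The expected contributions of the reversed pairs are the integrals of the following functions.

| Pairs | Bwd | Fwd |
|---|---|---|
| $S_2^-,S_2^+$ | $0$ | $\min(q,y)\min(\bar q,\bar y)$ |
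| $S_1,S_2^+$ | $ap\min(\bar q,\bar y)$ | $a\bar p\,(q-y)^+$ |
| $S_2^-,S_3$ | $b\bar r\min(q,y)$ | $br\,(y-q)^+$ |
| $S_1,S_3$ | $ab\,\bar p r$ | $0$ |

In the first row, at most one of the two masses being multiplied is random for each $t$. Define

$$\begin{aligned}G_y={}&\alpha p\min(\bar q,\bar y)+\beta\bar r\min(q,y)+\alpha\beta\bar pr\\&-\rho\big[\min(q,y)\min(\bar q,\bar y)+\alpha\bar p(q-y)^++\beta r(y-q)^+\big].\end{aligned}$$

We have shown that $\int G_y\,dt<0$ for $(\alpha,\beta)=(a,b)$. The same reordering on the intervals $S_1S_2$, $S_2S_3$ and $S_2$ gives $\int G_y\,dt\le0$ for $(\alpha,\beta)=(a,0),(0,b),(0,0)$. As $G_y$ is affine in each of $\alpha$ and $\beta$,

$$\int G_y\,dt<0\qquad\text{for all } 0<\alpha\le a,\quad 0<\beta\le b,\quad 0\le y\le1. \tag{4}$$

**Step 4: the contradiction.** In each of three cases we combine (2), (3) and (4) into a function that has negative integral but is nonnegative for almost every $t$.

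*Case 1: $b\ge m$.* Take $\alpha=\beta=m$ and $T_y=G_y$, for $y\in[m^3,m^2]$. Then also $\bar y\in[m^3,m^2]$. The values of $T_y$ are:

| $(p,r)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $q=0$ | $0$ | $m\bar y$ | $m^2-y$ | $-\rho^2(y-m^3)$ |
| $q=y$ | $\rho y(m^2-\bar y)$ | $m-\rho y\bar y$ | $m^2-\rho y\bar y$ | $\rho\bar y(m^2-y)$ |
| $q=1$ | $-\rho^2(\bar y-m^3)$ | $my$ | $y-m^3$ | $0$ |

The sign and endpoint conditions of Lemma 8 hold, using $\rho/4<m^2$. The product condition follows from $m\bar y\ge\rho^4(\bar y-m^3)$. This inequality is linear in $\bar y$, holds at $\bar y=m^3$, and is an equality at $\bar y=m^2$. So some $T_y$ is nonnegative on $\Gamma$, contradicting (4).

*Case 2: $m^2\le b<m$.* Take $\alpha=m$ and $\beta=m^2$, so that $\alpha+\beta=\rho$. Put $Z_0=r-q-(1-\beta)\bar pr$. Then $Z_0\le Z$. For $t>x_n$ this follows from $\rho b<1$, and for $t<x_n$ from $p=0$ and $\beta\le b$. For $y\in[0,1]$ let

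$$T_y=G_y+\bar y(\alpha-\beta y)(q-p)+\beta y^2Z_0 .$$

Both multipliers are nonnegative, so $\int T_y\,dt<0$ by (2), (3) and (4). The values of $T_y$ are:

| $(p,r)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| $q=0$ | $0$ | $\beta y\bar y$ | $\beta\bar y(\alpha-\beta y)$ | $-(\rho-1)\beta y$ |
| $q=y$ | $0$ | $\beta y\bar y$ | $\beta(\alpha-y+\beta y^2)$ | $0$ |
| $q=1$ | $-(\rho-1)\alpha\bar y$ | $\beta y\bar y$ | $m(1-m)-m^4y\bar y$ | $0$ |

The quadratic $\alpha-y+\beta y^2$ is positive because $4m^3>1$. Also

$$m(1-m)-m^4y\bar y\ge m(1-m)-m^4/4>0.1>(\rho-1)^2m .$$

This gives the remaining sign condition and the product condition. Lemma 8 again yields a contradiction.

*Case 3: $b<m^2$.* Take $\alpha=m$, $\beta=b$ and $T=G_1+mZ$, so that $\int T\,dt<0$. For $t>x_n$,

$$T=mb\,\bar pr+\bar q\,(m-b\bar r-\rho br)\ge0,$$

because $b<\rho b<m$. For $t<x_n$ we have $p=0$, and $T=bq\bar r+br(2m-\rho\bar q)\ge0$ because $2m>\rho$. This contradiction completes the proof. □

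### Proof of Theorem 3

For small $\eta>0$, let $\mathbf h_1,\dots,\mathbf h_6$ be

$$(\eta,0),\quad(0,m),\quad(-1,0),\quad(m,-1),\quad(0,m),\quad(-\eta,0).$$

The ranking $\sigma=(1,\dots,6)$ has turning exactly $3\pi$. Take $c_{ij}=\kappa$ on its forward arcs and $c_{ij}=1$ on all other pairs. The backward arcs are $4\to1$, $4\to2$, $5\to3$, $6\to4$, with weights $\eta,m^2,m,\eta$. Give these four values to the cycles $1234$, $234$, $345$, $456$. The forward arcs used are:

| Arc | $1\to2$ | $2\to3$ | $3\to4$ | $4\to5$ | $5\to6$ |
|---|---|---|---|---|---|
| Load | $\eta$ | $m^2+\eta$ | $\rho+\eta$ | $m+\eta$ | $\eta$ |
| Weight | $\kappa m\eta$ | $\kappa m$ | $\kappa$ | $\kappa m^2$ | $\kappa m\eta$ |

Since $\kappa m>1$, each load is below the weight when $\eta$ is small. By Lemma 7, $\sigma$ is the unique optimal ranking. Rotate $\mathbf h_6$ slightly counterclockwise, perturb, and scale the margins into $(-1,1)$. The ranking stays uniquely optimal, and its turning now exceeds $3\pi$. □

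### Proof of Theorem 4

Listing the strong components in topological order makes every arc between them forward, so they can be ranked separately. Fix a component and an item $s$. Each of $O$ and $I$ lies in an open half-plane and so is acyclic. For $S\subseteq O$, the cost of $[s,S,I,O\setminus S]$ is

$$\sum_{j\in I}W_{js}+\sum_{i\in S,\,j\in I}W_{ji}^++\sum_{i\in O\setminus S,\,j\in I}W_{ij}^++\sum_{i\in S,\,k\in O\setminus S}W_{ki}^+ .$$

The first sum does not depend on $S$. The rest is the capacity of the cut with source side $S$.

Now let $s$ be the top item of an optimal ranking. By Theorem 2, the remaining items lie in three successive half-turns. The second half-turn consists of $I$, the other two partition $O$, and each is sorted topologically. The ranking therefore has the form $[s,S,I,O\setminus S]$, and the candidate for $s$ is optimal. Each minimum cut takes $O(n^3)$ operations. □

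### Proof of Corollaries 1 and 2

For both links $g$ is concave on $[0,\infty)$. A block whose determinants are at most $x$ in absolute value therefore has distortion at most $g'(0)x/g(x)$. For the stated ranges this bound is

$$\frac{\log(0.88/0.12)}{2\cdot0.76}<1.312\quad\text{(logit)},\qquad \frac{\sqrt{2/\pi}\;\Phi^{-1}(0.915)}{0.83}<1.320\quad\text{(probit)}.$$

Every strong component lies within a block, so Theorem 4 gives Corollary 1.

For Corollary 2, put $\epsilon=(\rho-\kappa)/3$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every empirical margin is within $\epsilon\Delta$ of its mean. The empirical distortion is then at most $\kappa(1+\epsilon)/(1-\epsilon)<\rho$, and Theorem 4 applies. □

### Proof of Theorem 5

Take a graph with vertices $1,\dots,\nu$ and edges numbered $1,\dots,M$. We write $i\in e$ if $i$ is an endpoint of edge number $e$. For a vertex set $S$, let $u(S)$ count the edges with no endpoint in $S$. The minimum size of a vertex cover is $\tau=\min_S(|S|+u(S))$, which is NP-hard to compute [4].

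**Step 1: a weighted digraph.** Put $K=2\nu$ and $T=4K+4$. For $0\le t\le T/2$ define the directions

$$A(t)=(T,t),\qquad B(t)=(t,T),\qquad C(t)=(-T,-T-t).$$

The determinants $[A(s),B(t)]$, $[B(s),C(t)]$ and $[C(s),A(t)]$ are all positive, and

$$[A(s),A(t)]=[B(t),B(s)]=[C(s),C(t)]=T(t-s).$$

Let $w_i(0)=0$ and $w_i(e)=2e+\mathbb 1[i\in e]$. Let $\omega_e=4K+6+2(M-e)$. We create the following nodes, for $k\le K$, $i\le\nu$ and $e\le M$.

| Node | Direction | Exponent | Multiplicity |
|---|---|---|---|
| $X_k$ | $A(2k)$ | $2(K-k)+2$ | $2\Lambda$ |
| $Y_k$ | $B(2k)$ | $-2(K-k)-1$ | $3\Lambda$ |
| $Z_k$, $k$ odd | $C(2k)$ | $-2K-2k-1$ | $4\Lambda$ |
| $Z_k$, $k=2i$ | $C(2k)$ | $-2K-2k-1$ | $3\Lambda-N^2-N-w_i(M)$ |
| $Q_k$ | $-B(2k+1)$ | $2K+2k+2$ | $N^2$ |
| $R_k$ | $C(2k-1)$ | $4K+4$ | $N$ |
| $V_i$ | $A(4i+1)$ | $\omega_1$ | $1$ |
| $F_{i,e}$ | $A(4i-1)$ | $\omega_e$ | $w_i(e)-w_i(e-1)$ |
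| $F'_{i,e}$ | $C(4i-1)$ | $\omega_e$ | $w_i(e)-w_i(e-1)+\mathbb 1[e=1]$ |
| $E_e$ | $B(0)$ | $1-\omega_e$ | $1$ |

Here $N=10K(K+n_0)$ and $\Lambda=N^6$, where $n_0$ is the total multiplicity in the last four rows. Positive exponents are even and negative ones are odd, so no two sum to zero.

Draw an arc $v\to v'$ when the two exponents have positive sum and the two directions, in this order, have positive determinant. Its weight is the product of the multiplicities. We show that the minimum cost of a ranking of the nodes is $\tau$ plus a constant computable in polynomial time.

**Step 2: separation of scales.** Call the nodes $X_k,Y_k,Z_k$ *heavy*. Give them *nominal weights* $2,3,z_k$, where $z_k=4$ for odd $k$ and $z_k=3$ for even $k$. The only arcs between heavy nodes are $X_j\to X_k$ for $j<k$ and $X_j\to Y_k$ for $j\le k$.

Given a ranking and a node $v$ that is not heavy, let $c(v)\le9K$ be the total nominal weight of the heavy nodes joined to $v$ by a backward arc. Apart from arcs between heavy nodes, the cost is

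$$\Lambda\Big(N^2\sum_kc(Q_k)+N\sum_kc(R_k)+\sum_{\text{other }v}\mathrm{mult}(v)\,c(v)\Big)$$

up to an error of at most $6K^2N^4<\Lambda/2$. The error accounts for arcs with no heavy end and for the corrections to the multiplicities of the $Z_{2i}$.

This part of the cost is below $\Lambda^2$, while a backward arc between heavy nodes costs at least $4\Lambda^2$. Each of the three sums is an integer below $N$. So an optimal ranking has no backward arc between heavy nodes and, subject to this, minimizes the three sums lexicographically.

**Step 3: the forced order.** We claim that in an optimal ranking the nodes $X,Y,Z,Q,R$ appear in the order

$$X_1Y_1R_1Z_1Q_1\;X_2Y_2R_2Z_2Q_2\;\cdots\;X_KY_KR_KZ_KQ_K. \tag{5}$$

Among the heavy nodes, $Q_k$ beats every $X_j$, beats $Y_j$ for $j>k$, and loses to $Y_j$ and $Z_j$ for $j\le k$. Since $X_j$ precedes $Y_j$, each $j\le k$ contributes at least $2$ to $c(Q_k)$. Thus $c(Q_k)\ge2k$. Equality holds exactly when $X_j,Y_j,Z_j$ precede $Q_k$ for $j\le k$ and $X_j,Y_j$ follow it for $j>k$. The order (5) attains equality for all $k$, so an optimal ranking does too.

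Next, $R_k$ beats every $X_j$ and loses to every $Y_j$. It beats $Z_j$ for $j\ge k$ and loses to $Z_j$ for $j<k$. If exactly $t$ of the $Y_j$ precede $R_k$, then so do $X_1,\dots,X_t$ and $Z_1,\dots,Z_{t-1}$. Hence

$$c(R_k)\ge3(K-t)+2t+3(t-k)^+\ge3K-k .$$

Equality holds exactly when $R_k$ follows $Y_k$ and precedes $Z_k$. Again (5) attains equality for all $k$, which proves the claim.

We now place the remaining nodes, using the third sum. The node $F'_{i,e}$ has the same heavy neighbours as $R_{2i}$, with the same orientations. It therefore lies between $Y_{2i}$ and $Z_{2i}$.

Let $v$ be a node $V_i$ or $F_{i,e}$, with direction $A(2k+1)$. As $v$ moves down (5), $c(v)$ changes by $-2$ at $X_j$ for $j\le k$, by $+2$ at $X_j$ for $j>k$, by $+3$ at $Y_j$, and by $-z_j$ at $Z_j$. Its minimum is attained in the gap between $Z_k$ and the next heavy node. For even $k$ it is also attained between $X_k$ and $Y_k$. There are no other minimizers.

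So $F_{i,e}$ lies between $Z_{2i-1}$ and $X_{2i}$. The node $V_i$ is either *early*, between $X_{2i}$ and $Y_{2i}$, or *late*, in the gap after $Z_{2i}$. Let $S$ be the set of $i$ for which $V_i$ is early.

**Step 4: the exact cost.** First ignore the nodes $E_e$. The only arcs inside a gap between heavy nodes leave some $Q_k$, so it is best to put $Q_k$ first in its gap. Changing $V_i$ from late to early then moves it ahead of $Y_{2i}$, which it beats, and of $Q_{2i}$, $Z_{2i}$, $R_{2i}$ and all $F'_{i,e}$, which beat it. The cost changes by

$$-3\Lambda+N^2+\big(3\Lambda-N^2-N-w_i(M)\big)+N+\big(w_i(M)+1\big)=1 .$$

The least cost of these arcs is therefore a constant plus $|S|$.

The node $E_e$ loses to every $V_i$ and to $F_{i,f}$ for $f\le e$. It beats $F'_{i,f}$ for $f\le e$, and it has no other arcs. Move it down from the top of the ranking. For $i=1,\dots,\nu$ in turn, its cost

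- falls by $w_i(e)$ at the nodes $F_{i,f}$;
- falls by $1$ if $V_i$ is early;
- rises by $w_i(e)+1$ at the nodes $F'_{i,f}$;
- falls by $1$ if $V_i$ is late.

The net change for each $i$ is zero. Whatever the order inside the gaps, the largest saving is $\max_i(w_i(e)+\mathbb 1[i\in S])$. This is $2e+2$ if $S$ covers $e$, and $2e+1$ otherwise. The nodes $E_e$ are pairwise nonadjacent and can be placed independently.

The least cost for a given $S$ is thus $c_0+|S|+u(S)$, where $c_0$ can be computed from the case $S=\emptyset$. The minimum cost is $c_0+\tau$.

**Step 5: the preference matrix.** Replace each node by as many items as its multiplicity. This gives an unweighted digraph $D$ on polynomially many items, say $n$. Its minimum number of backward arcs is $c_0+\tau$. Keeping copies together gives the upper bound. For the lower bound, take any ranking of $D$ and pick one uniformly random copy of each node. The expected cost of the induced ranking of the nodes equals the number of backward arcs.

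Give each item the embedding $L^{\text{exponent}}\cdot\text{direction}$. The determinant is at least $L$ on every arc of $D$. On every nonadjacent pair it is at most $4T^2/L$ in absolute value. For any link, as $L\to\infty$ the preference matrix tends to the matrix $\mathbf P^*$ that equals $1$ on arcs, $0$ on reversed arcs and $1/2$ elsewhere.

Fix $L$ and a perturbation so that every entry is within $n^{-3}$ of $\mathbf P^*$. The expected number of upsets of any ranking is then within $1/(2n)$ of its number of backward arcs in $D$ plus half the number of nonadjacent pairs. A ranking within $1/2$ of optimal therefore minimizes the number of backward arcs and reveals $\tau$.

For the logit and probit links $L=4T^2n^3$ suffices, and the embeddings have polynomial bit size. For a general link the reduction outputs $\mathbf P^*$. □

### Proof of Theorem 6

We may assume that $\kappa$ is rational. We reduce from vertex cover, with $\nu,M,u,\tau$ as above. Let $\mathbf d_0=(1,0)$, $\mathbf d_1=(0,1)$ and $\mathbf d_2=(-1,-1)$, so that $[\mathbf d_0,\mathbf d_1]=[\mathbf d_1,\mathbf d_2]=[\mathbf d_2,\mathbf d_0]=1$. Let $\Lambda$ be a sufficiently large polynomial in $\nu+M$.

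Form a *backbone* $A_1B_1C_1\cdots A_\nu B_\nu C_\nu$, where $A_k,B_k,C_k$ have embeddings $\Lambda\mathbf d_0,\Lambda\mathbf d_1,\Lambda\mathbf d_2$. Give its forward arcs weight $\kappa\Lambda^2$ and its backward arcs weight $\Lambda^2$.

Measured by positions in the backbone, forward arcs have lengths $3\ell-2$ and backward arcs have lengths $3d-1$. Close each backward arc into a triangle using two forward arcs with $\ell+\ell'=d+1$ and $|\ell-\ell'|\le1$. Split its weight equally when there are two choices. A forward arc then carries at most $2\Lambda^2$ as a first leg and at most $2\Lambda^2$ as a second leg. By Lemma 7, changing the backbone order costs at least $(\kappa-4)\Lambda^2$ extra.

Add an item $V_i$ with embedding $\mathbf d_0$ for each vertex, and an item $E_e$ with embedding $\mathbf d_1$ for each edge. Their arcs have the following weights, all with $c_{ij}\in[1,4]$:

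- $V_i\to B_k$ has weight $2\Lambda$;
- $C_k\to V_i$ has weight $3\Lambda$, $2\Lambda+1$ or $\Lambda$ according as $k<i$, $k=i$ or $k>i$;
- $A_k\to E_e$ and $E_e\to C_k$ both have weight $2\Lambda-k-\mathbb 1[k\notin e]$;
- $V_i\to E_e$ has weight $1$.

These weights total $O(\Lambda\nu(\nu+M))$, so optimal rankings keep the backbone order.

Against the backbone, $V_i$ is cheapest when it is *late*, after $C_i$ and before $B_{i+1}$. It pays $1$ more when it is *early*, after $C_{i-1}$ and before $B_i$. Conditions on nonexistent items are dropped. Anywhere else it pays at least $\Lambda$ more.

Up to a constant, $E_e$ pays $k+\mathbb 1[k\notin e]$ against the backbone if it lies between $A_k$ and $C_k$, and $2\Lambda$ if it lies in no such interval. So in an optimal ranking each $V_i$ is early or late, and each $E_e$ lies between some $A_k$ and $C_k$. There it precedes at least $\nu-k+\mathbb 1[V_k\text{ late}]$ of the $V_i$. Equality holds for all $e$ at once if each early $V_i$ is placed before $A_i$ and each late $V_i$ before $A_{i+1}$.

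Hence $E_e$ contributes a constant plus $\min_k(\mathbb 1[k\notin e]+\mathbb 1[V_k\text{ late}])$. If $S$ is the set of early vertices, the least cost is a computable constant plus $|S|+u(S)$. An optimal ranking therefore reveals $\tau$. Finally, perturb the embeddings, taking $c_{ij}=1$ on formerly parallel pairs, and scale the margins so that all $|P_{ij}-1/2|<\min(\epsilon,1/2)$. □
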